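# Path following interior point algorithms with random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider path following for monotone linear complementarity problems when each linearized complementarity equation has an error of at most $\mu/4$. Bonnans, Pola and Rébaï proved that, from a feasible start, $O(nL)$ iterations then divide $\mu$ by $2^L$. We show that this bound is sharp for every choice of centering parameters and steplengths that keeps the iterates in a fixed large neighborhood.

Our main result is that random errors of the same size are almost harmless. We assume that they are independent between components and between iterations, with laws that do not depend on the iteration. Set $\ell=\ln(nL/\delta)$. With probability $1-\delta$, a damped algorithm with prescribed steps needs $O(\sqrt{n\ell}\,L)$ iterations plus an initial cost. This cost is $O(\sqrt n\ln n)$ for unbiased errors and a central start, and $O(n)$ in general. The coefficient of $L$ becomes $O(n\sqrt\ell)$ for an infeasible start that dominates a solution, and $O(\ell)$ for small $\mu$ under strict complementarity.

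**Key-words:** Linear complementarity problems, interior point methods, random perturbations, concentration inequalities, polynomial complexity, lower bounds.

## 1. Introduction.

Bonnans, Pola and Rébaï [3] studied predictor corrector algorithms in which an error $\mu\eta$ is added to the linearized complementarity condition. For feasible starting points they obtained two guarantees. If the Euclidean norm of $\eta$ is below a small constant, $O(\sqrt nL)$ iterations suffice. If only $\|\eta\|_\infty\le1/4$ is required, so that the error may be $\sqrt n$ times larger, the bound is $O(nL)$. These theorems hold for the worst possible errors, whereas the experiments of [3] draw the errors at random.

We ask whether randomness changes the complexity. *Can the larger tolerance be combined with the smaller number of iterations?* For arbitrary errors the answer is no, however the centering parameters and steplengths are chosen. For independent errors with fixed laws it is yes, up to a logarithmic factor and an initial cost. The problem data are not random, and the errors may be discrete or biased.

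Let us compare this with other work. Gondzio [10] bounds the error by a fraction of the right-hand side. His $O(\sqrt nL)$ result concerns a small neighborhood, where this again means $\|\eta\|=O(1)$; with the infinity norm he obtains $O(nL)$. Ai and Zhang [1] reach $O(\sqrt nL)$ in a large neighborhood, using exact directions for modified right-hand sides. Dezfulian and Wächter [8] consider persistent noise in function values and derivatives, and prove convergence to a neighborhood of stationarity.

The closest result we know is the stochastic central path method of Cohen, Lee and Song [6], who sparsify the same right-hand side at random. Their perturbation is unbiased. It gives each product $x_is_i/\mu$ a standard deviation $O(n^{-1/4})$ per iteration, so that the expected second order term has bounded Euclidean norm. Here the perturbation of each product can be of order $1/\ell$ per iteration, even after damping, and such a bound is not available.

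We prove instead that the scaled direction, whose Euclidean norm may be of order $\sqrt n$, has no large component. Mizuno, Todd and Ye [13] obtained estimates of this kind by postulating a random subspace at each iteration. In our setting the subspace is determined by all the earlier errors, and the proof has two parts. First, we bound the joint influence of these errors, which shows that each component of the direction is concentrated. Second, we compare the run with one whose errors are shifted by an iteration, which shows that it concentrates near zero. We borrow the coupling of contracting random iterations [9, 11] and the inductive control of infinity norms by modified runs [12]. The concentration inequality is that of [5].

Section 2 states the results, Section 3 proves them, and Section 4 discusses their scope.

**Conventions.** Operations on vectors are componentwise, $\mathbf 1$ is the vector of ones, and $X,S$ are the diagonal matrices of $x,s$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The entrywise product of matrices is $U\circ V$, and a vector multiplies a matrix column by column. We write $t_+=\max(t,0)$. The letter $C$ denotes absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute unless otherwise stated.

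## 2. Main results.

Let $n\ge2$. We consider the problem

$$xs=0,\qquad Qx+Rs=h,\qquad x,s\ge0,\tag{LCP}$$

where $Q,R\in\mathbb R^{n\times n}$ satisfy the monotonicity condition

$$Qu+Rv=0\ \Longrightarrow\ u^Tv\ge0.\tag{1}$$

This covers linear and convex quadratic programming. For $g\in\mathbb R^n$, let $\mathcal F^g$ be the set of positive triples $z=(x,s,\mu)$ such that $Qx+Rs=h-\mu g$. The starting point $z^0=(x^0,s^0,\mu_0)\in\mathcal F^g$ determines $g$, and is feasible when $g=0$. With $w:=xs/\mu$ and $\nu\in(0,1/2]$, define

$$\mathcal N^g_\nu:=\{z\in\mathcal F^g;\ \nu\mathbf 1\le w\le\nu^{-1}\mathbf 1,\ \mu\le\mu_0\},\qquad 
\mathcal N:=\{z\in\mathcal N^g_{1/2};\ \|w-\mathbf 1\|_\infty\le\tfrac12\}.$$

As in [3], the direction associated with a centering parameter $\gamma=1-\kappa\in[0,1]$ and an error $\eta$ is the unique solution of

$$su+xv=-xs+\gamma\mu\mathbf 1+\mu\eta,\qquad Qu+Rv=\kappa\mu g.\tag{2}$$

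A step of length $\theta\in[0,1]$ leads to

$$z^\sharp=(x+\theta u,\ s+\theta v,\ (1-\theta\kappa)\mu).\tag{3}$$

We wish to reach $\mu\le\mu_\infty$, where $L:=\log_2(\mu_0/\mu_\infty)\ge1$.

Let $\epsilon\in[0,1/4]$, and let $c>0$ be a small absolute constant. Our hypothesis on the errors is the following.

**(H)** *The error at iteration $k$ is $\eta^k=\omega^k+\chi^k$. The variables $\omega^k_i$, for $k\ge0$ and $1\le i\le n$, are independent with values in $[-\epsilon,\epsilon]$, and the law of $\omega_i^k$ does not depend on $k$. The vectors $\chi^k$ are arbitrary, subject to $\|\chi^k\|\le c$ and $\|\eta^k\|_\infty\le1/4$.*

Given a failure probability $\delta\in(0,1/2]$, set

$$\ell:=\ln\frac{nL}\delta,\qquad\rho:=\min\{\sqrt n,\ 1+\epsilon\sqrt\ell\},\qquad\beta:=\frac c{\sqrt n},\qquad\bar\tau:=\frac{c^2}{\rho^2}.$$

The *damped path following algorithm* solves one system per iteration. Its steplengths increase slowly to a value of order $\rho^{-2}$.

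**Algorithm DPF** Data: $\mu_\infty>0$, $z^0\in\mathcal N$, $B\in[1,\sqrt n]$, $\Gamma\in[1,n]$. Set $\kappa:=\min\{1/4,\rho/\Gamma\}$, $\gamma:=1-\kappa$, $\tau_0:=\beta^2$, $\pi_0:=1$, $k:=0$.

REPEAT

- Obtain the solution of (2) at $z^k$, with error $\eta^k$.
- Compute $z^{k+1}$ by (3), with $\theta_k:=\tau_k/(\gamma+\kappa\tau_k)$.
- $\pi_{k+1}:=(1-\tau_k)\pi_k$, and $\tau_{k+1}:=\min\{\bar\tau,\ (1+\beta)\tau_k,\ c^2/(B^2\pi_{k+1})\}$.
- $k:=k+1$.

UNTIL $\mu_k\le\mu_\infty$.

The sequence $\mu_k$ is deterministic, and so is the number $K$ of iterations. What has to be proved is that the iterates stay in $\mathcal N$.

**THEOREM 2.1.** *There is an absolute constant $c>0$ with the following property. Assume (H), $z^0\in\mathcal N$, and*

$$\|w^0-\mathbf 1\|+\|\mathbb E\omega^0\|\le B.\tag{4}$$

*In each of the cases below, with probability at least $1-\delta$, all iterates of Algorithm **DPF** belong to $\mathcal N$.*

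*(i) (Feasible case) $g=0$ and $\Gamma=\sqrt n$. Then $K=O(B^2+\sqrt n\ln n+\rho\sqrt nL)$.*

*(ii) (Infeasible case) $(x^0,s^0)\ge(x^*,s^*)$ for some solution of (LCP), and $\Gamma=n$. Then $K=O(\rho nL)$.*

*(iii) (Asymptotic rate) (LCP) has a solution with $x^*+s^*>0$, $\Gamma=1$, and $\mu_0\le\bar\mu$, where $\bar\mu>0$ depends only on $Q,R,h,g$. Then $K=O(B^2+\sqrt n\ln n+\rho^2L)$.*

The value $B=\sqrt n$ always satisfies (4). For unbiased errors and a central start we may take $B=1$. If moreover $\epsilon\le\ell^{-1/2}$, the bound in (i) is $O(\sqrt n(L+\ln n))$. For comparison, the bounds of [3] for errors bounded in the infinity norm are $O(nL)$ in the feasible case and $O(n\sqrt nL)$ in the infeasible case.

We next show that an assumption beyond the size of the errors is necessary. For $n=2m+2$ with $m\geq1$, let

$$p:=(1,\,-1,\ m^{-1/2}\mathbf 1_m,\ -m^{-1/2}\mathbf 1_m),\qquad R:=pp^T/4,\qquad Q:=I-R,\qquad h:=\mathbf 1.\tag{$P_n$}$$

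This is the optimality system of the linear program $\min\{\mathbf 1^Ts;\ p^Ts=0,\ s\ge0\}$. We start from the feasible central point $z^0=(\mathbf 1,\mathbf 1,1)$, from which one exact step with $\gamma=0$ and $\theta=1$ solves the problem.

**THEOREM 2.2.** *Consider $(P_n)$ with this starting point.*

*(i) (Worst case errors) Assume $\epsilon\sqrt m\ge256\nu^{-8}$. There are errors $\eta\in\{-\epsilon,\epsilon\}^n$, depending only on the current point, for which every sequence of steps (2)–(3) that stays in $\mathcal N^0_\nu$ needs at least $10^{-5}\nu^{15}\epsilon^2mL$ steps to reach $\mu\le\mu_\infty$. The parameters $\gamma,\theta\in[0,1]$ may be chosen freely at each step, with knowledge of the errors.*

*(ii) (Random errors) If the $\eta_i^k$ are independent and uniform on $\{-\epsilon,\epsilon\}$, then with probability at least $1-\delta$, Algorithm **DPF** with $B=\Gamma=1$ stays in $\mathcal N$ and stops after $O(\sqrt n\ln n+\rho^2L)$ iterations.*

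Part (i) applies in particular to Algorithm **LPC** of [3], whose $O(nL)$ bound is therefore sharp. An iteration of **LPC** consists of a corrector step, with $\gamma=1$ and

$$\theta^c=\min\Big\{1,\ \frac{\mu\,(1/2-\|\eta\|_\infty)}{2\|uv\|_\infty}\Big\},$$

followed by the longest predictor step ($\gamma=0$) within $\mathcal N_\nu^g$. The same example limits its asymptotic rate.

**PROPOSITION 2.3.** *Fix $\nu\in(0,1/2]$ and $\bar r\in(0,1)$. For large even $n$, there are errors with $\|\eta\|_\infty=1/4$ in the corrector steps and $\|\eta\|_\infty=n^{-5/4}$ in the predictor steps for which **LPC**, applied to $(P_n)$, satisfies $\limsup\mu_{k+1}/\mu_k\ge\bar r$.*

Theorem 2.2(iii) of the report [3] asserts that a predictor tolerance of order $1/n$ gives any prescribed rate, so it does not hold as stated. The gap is in Lemma 3.12 there, which treats an orthogonal projection as a contraction for the infinity norm. The complexity bounds of [3] are not affected.

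## 3. Proof of main results.

### 3.1. Preliminary results.

Set $a:=u/x$, $b:=v/s$ and $q:=wab=uv/\mu$. From (2) and (3),

$$w(\mathbf 1+a+b)=\gamma\mathbf 1+\eta,\qquad QXa+RSb=\kappa\mu g,\tag{5}$$

$$w^\sharp-w=\frac\theta{1-\theta\kappa}\big(\gamma(\mathbf 1-w)+\eta+\theta q\big).\tag{6}$$

Until Section 3.4, $\gamma\ge3/4$ is the parameter of Algorithm **DPF**, and all errors satisfy $\|\eta\|_\infty\le1/4$.

The first statement below is a classical form of Schur's inequality. The second combines the Efron–Stein inequality with a tail bound of Boucheron, Lugosi and Massart ([5], Corollary 3).

**LEMMA 3.1.** *(i) If $\operatorname{col}(U)$ is the largest norm of a column of $U$, then*
$$\|U\circ V\|\le\operatorname{col}(U)\|V\|\le\|U\|\|V\|.$$

*(ii) Let $F$ be a bounded measurable function of a finite family $\omega$ of independent variables. Assume that*

$$\sum_j\big(F(\omega)-F(\omega^{(j)})\big)_+^2\le\Lambda\tag{7}$$

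*whenever each $\omega^{(j)}$ differs from $\omega$ at most in entry $j$. Then $\operatorname{Var}F\le\Lambda$, and $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(4\Lambda)}$ for $t>0$.*

We measure residuals at $z$ by

$$|f|_z:=\inf\{\|U\|+\|V\|;\ U,V\in\mathbb R^n,\ QXU+RSV=f\}.$$

**LEMMA 3.2.** *Let $z\in\mathcal N$. If two matrices satisfy $QXU+RSV=0$, then $\|U\|+\|V\|\le C\|U+V\|$. For arbitrary vectors $U,V$,*

$$\|U\|+\|V\|\le C\big(\|U+V\|+|QXU+RSV|_z\big).$$

*Proof.* For vectors with zero residual, (1) gives $\sum_iw_iU_iV_i\ge0$. Hence $\|\sqrt w\,U\|^2+\|\sqrt w\,V\|^2\le\|\sqrt w(U+V)\|^2$, where $1/2\le w_i\le3/2$. For matrices, apply this to linear combinations of the columns. For a nonzero residual, first subtract a pair attaining $|\cdot|_z$. □

By (5) and this lemma, for $z\in\mathcal N$,

$$\|a+b\|_\infty\le3/2,\qquad\|a\|+\|b\|\le C(\sqrt n+\kappa|\mu g|_z).\tag{8}$$

The three cases of Theorem 2.1 will enter the analysis only through the following estimates, required for all $z\in\mathcal N$ and all errors:

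$$\|a\|\le C\sqrt n,\qquad|h-Qx|_z\le C\Gamma,\qquad|Qu|_z\le C\Gamma.\tag{9}$$

To check them we use a standard comparison, as in [4]. Let $(x^*,s^*)$ be a solution, and let $z,\hat z\in\mathcal F^g$ with $t:=\mu/\hat\mu\le1$. The pair $(\bar x,\bar s):=t(\hat x,\hat s)+(1-t)(x^*,s^*)$ satisfies the same linear equation as $(x,s)$. Therefore

$$x^T\bar s+s^T\bar x\le x^Ts+\bar x^T\bar s,\qquad\mu g=t\,Q(x^*-\hat x)+t\,R(s^*-\hat s).\tag{10}$$

**LEMMA 3.3.** *The estimates (9) hold in cases (i) and (ii) of Theorem 2.1.*

*Proof.* We have $|Qu|_z\le\|a\|$ and $|h-Qx|_z=|Rs+\mu g|_z\le\sqrt n+|\mu g|_z$. Together with (8), this settles case (i).

In case (ii), take $\hat z=z^0$. Domination gives $\bar x^T\bar s\le2t(x^0)^Ts^0$, so (10) implies $x^Ts^0+s^Tx^0\le\frac92n\mu_0$. Since $1/x\le2s/\mu$ and $1/s\le2x/\mu$,

$$|\mu g|_z\le t\big(\|x^0/x\|_1+\|s^0/s\|_1\big)\le9n.$$

We conclude by (8), as $\kappa n\le\rho\le\sqrt n$. □

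### 3.2. Asymptotic analysis.

**LEMMA 3.4.** *For a suitable $\bar\mu>0$, the estimates (9) hold in case (iii) of Theorem 2.1.*

*Proof.* Exchanging $x_i$ with $s_i$, together with the corresponding columns of $Q$ and $R$, changes neither (1) nor the algorithm. As in [2], we may thus assume $x^*>0$ and $s^*=0$ throughout case (iii). Then $h=Qx^*$.

Fix a point $\hat z\in\mathcal F^g$. In this proof, constants in $O(\cdot)$ may depend on the data, on $x^*$ and on $\hat z$, but not on $z^0$. For $z\in\mathcal N$ with $\mu\le\hat\mu/2$, (10) gives

$$t\,x^T\hat s+\tfrac12s^Tx^*=O(\mu).$$

Hence $x=O(1)$ and $s=O(\mu)$, and so $1/x=O(1)$ and $\mu/s=O(1)$. By (10) and (8), $|\mu g|_z=O(1)$ and $v=sb=O(\mu)$.

The vectors $h-Qx=Rs+\mu g$ and $Qu=\kappa\mu g-Rv$ are therefore $O(\mu)$, and both lie in the range of $Q$. Any vector $f$ in this range satisfies $|f|_z\le\|X^{-1}Q^+f\|$, where $Q^+$ is the pseudoinverse. So both $|h-Qx|_z$ and $|Qu|_z$ are at most $1$ when $\mu\le\bar\mu$, for $\bar\mu$ small enough. Then $|\mu g|_z=|h-Qx-Rs|_z\le1+\sqrt n$, and (8) gives the first estimate in (9). □

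### 3.3. The algorithm with random perturbations.

In this subsection we assume (9). We use a second small absolute constant $\alpha$. The constants $C$ depend neither on $\alpha$ nor on $c$. We choose first $\alpha$, and then $c$, small enough for the finitely many inequalities below.

The definition of the steps implies

$$\tau_{k-1}\le\tau_k\le(1+\beta)\tau_{k-1},\qquad\rho\sqrt{\tau_k}\le c,\qquad\tau_k\pi_kB^2\le c^2,\qquad\tau_k\le\theta_k\le\tfrac43\tau_k,\tag{11}$$

and also $1\le\theta_k/\theta_{k-1}\le1+\beta$. Since $\tau_k=\gamma\theta_k/(1-\theta_k\kappa)$, relation (6) becomes

$$w^{k+1}-\mathbf 1=(1-\tau_k)(w^k-\mathbf 1)+\tau_k(\eta^k/\gamma+y^k),\qquad y^k:=\theta_kq^k/\gamma.\tag{12}$$

The quantity to be controlled is $A^k:=\sqrt{\tau_k}\,a^k$.

**LEMMA 3.5.** *If $z^k\in\mathcal N$ and $\|A^k\|_\infty\le3\alpha$, then $z^{k+1}\in\mathcal N$ and $\|y^k\|\le C\sqrt{n\tau_k}$.*

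*Proof.* By (8), $\sqrt{\tau_k}\|b^k\|_\infty\le4\alpha$. So the step preserves positivity, and $\|y^k\|_\infty\le32\alpha^2\le1/6$. As $\|\eta^k/\gamma\|_\infty\le1/3$, (12) gives $z^{k+1}\in\mathcal N$. Finally $\|y^k\|\le C\tau_k\|a^k\|\|b^k\|_\infty$, and we apply (9). □

#### 3.3.1. Sensitivity of one step.

Consider a reference pair $(z,\eta)$ and a finite family of pairs $(z',\eta')$, with all points in $\mathcal N$. We write $\Delta w$ for the matrix whose columns are the vectors $w'-w$, and likewise for the other quantities. The matrices $\xi$ and $\zeta$ have as columns the vectors

$$\frac{x'}x-\mathbf 1\qquad\text{and}\qquad\frac{s'/\mu'}{s/\mu}-\mathbf 1,$$

respectively. We assume either that $\mu'=\mu$ for all members, or that there is only one member and $\mu'\le\mu$. Set

$$\sigma:=\mu/\mu'-1,\qquad d:=\|\Delta w\|+\sigma\Gamma,\qquad M:=1+\|a\|_\infty.$$

The constants in the next lemma do not depend on the size of the family.

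**LEMMA 3.6.** *There is an absolute constant $d_0>0$ such that, if $d\le d_0$ and $\|\Delta\eta\|\le1$, then*

$$\|\xi\|+\|\zeta\|\le Cd,\qquad\|\Delta a\|+\|\Delta b\|\le C(\|\Delta\eta\|+Md),\qquad\|\Delta q\|\le CM(\|\Delta\eta\|+Md).$$

*Proof.* **The points.** The definitions give

$$\xi+\zeta+\xi\circ\zeta=\Delta w/w,\qquad(1+\sigma)QX\xi+RS\zeta=\sigma(h-Qx).\tag{13}$$

Suppose first that there is one member, and let $Y^2:=\|\xi\|^2+\|\zeta\|^2$. By (9), we have $\sigma(h-Qx)=QXU+RSV$ for some $U,V$ with $\|U\|+\|V\|\le Cd$. By (1),

$$\sum_iw_i\big((1+\sigma)\xi_i-U_i\big)(\zeta_i-V_i)\ge0,\qquad\text{whence}\qquad-\sum_iw_i\xi_i\zeta_i\le C(dY+d^2).$$

If $\xi_i\zeta_i>0$, then $|\xi_i|$ and $|\zeta_i|$ are at most $|\Delta w_i|/w_i$. Indeed, $1+\xi_i$ and $1+\zeta_i$ are positive, lie on the same side of $1$, and have product $w_i'/w_i$. The positive products $\xi_i\zeta_i$ thus sum to at most $4d^2$. It follows that $\|\xi\zeta\|_1\le C(dY+d^2)$. By (13),

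$$Y^2=\|\xi+\zeta\|^2-2\xi^T\zeta\le(2d+\|\xi\zeta\|_1)^2+2\|\xi\zeta\|_1\le C(d^2+dY+d^2Y^2).$$

For small $d_0$ this gives $Y\le Cd$.

For a family with $\sigma=0$, this argument applied to each column gives $\operatorname{col}(\xi)\le Cd$. By (13) and Lemmas 3.1(i) and 3.2, $\|\xi\|+\|\zeta\|\le C(d+d\|\zeta\|)$. The first estimate follows.

**The directions.** Let $H:=\|\Delta a\|+\|\Delta b\|$. Taking differences in (5), we get

$$w(\Delta a+\Delta b)=\Delta\eta-(\mathbf 1+a+b)\Delta w-\Delta w\circ(\Delta a+\Delta b).$$

Hence $\|\Delta a+\Delta b\|\le C(\|\Delta\eta\|+d+dH)$. Now set

$$U:=(1+\sigma)(\Delta a+a\xi+\xi\circ\Delta a),\qquad V:=\Delta b+b\zeta+\zeta\circ\Delta b.$$

The columns of $XU$ and $SV$ are $(1+\sigma)(u'-u)$ and $(1+\sigma)v'-v$. By (2), $QXU+RSV=-\sigma Qu$. Since $\sigma\le d$ and $\|b\|_\infty\le CM$, we also have

$$\|U-\Delta a\|+\|V-\Delta b\|\le C(Md+dH).$$

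Lemma 3.2 and (9) now give $H\le C(\|\Delta\eta\|+Md+dH)$. For small $d_0$ this is the second estimate. In particular $H\le CM$.

Finally, expanding $w'a'b'-wab$ and using Lemma 3.1(i), we obtain

$$\|\Delta q\|\le C\big(MH+H^2+d(M+H)^2\big),$$

which gives the third estimate. □

**LEMMA 3.7.** *In Lemma 3.6, suppose that $\sigma=0$, that all pairs take the step $\theta_k$, and that $\sqrt{\tau_k}\|a\|_\infty\le2\alpha$. Then*

$$\sqrt{\tau_k}\|\Delta a\|\le C(\sqrt{\tau_k}\|\Delta\eta\|+\|\Delta w\|),\qquad\|\Delta w^\sharp\|\le(1-\tau_k/2)\|\Delta w\|+2\tau_k\|\Delta\eta\|.$$

*Proof.* We have $\sqrt{\tau_k}M\le3\alpha$. Lemma 3.6 gives the first inequality, and also $\theta_k\|\Delta q\|\le C\alpha(\|\Delta\eta\|+\|\Delta w\|)$. The second follows from (12). □

#### 3.3.2. Changing one error.

Until the end of the proof of Theorem 2.1 we take $\chi^k=0$, so that the run is a function of $\omega$. For the analysis, we interrupt it at the first index $l$ with $\|A^l\|_\infty>3\alpha$, before computing $z^{l+1}$. By Lemma 3.5, all points that are computed belong to $\mathcal N$.

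Let $Z_k$ be the maximum of $\|A^l\|_\infty$ over those $l\le k$ for which $A^l$ is defined. It is a function of $\omega=(\omega^0,\dots,\omega^k)$, whose entries we index by pairs $j=(l,i)$.

**LEMMA 3.8.** *Assume $Z_k(\omega)\le2\alpha$. For each $j$, let $\omega^{(j)}$ differ from $\omega$ at most in entry $j$. Then $Z_k(\omega^{(j)})\le3\alpha$ for all $j$, and this family of runs satisfies*

$$\|\Delta A^l\|\le C\epsilon\sqrt{\bar\tau},\qquad0\le l\le k.$$

*Proof.* We prove by induction that all runs reach iteration $l$ and that $\|\Delta w^l\|^2\le32\epsilon^2\tau_l$. This is clear for $l=0$.

Assume it for some $l$. The matrix $\Delta\eta^l$ consists of a diagonal block and zero columns, so its norm is at most $2\epsilon$. Lemma 3.7 gives $\|\Delta A^l\|\le C\epsilon\sqrt{\tau_l}\le\alpha$. Hence no run is interrupted at $l$.

Now apply Lemma 3.7 separately to two groups of columns. Those modified before iteration $l$ have $\Delta\eta^l=0$, and the others have $\Delta w^l=0$. Since $\|[U\ V]\|^2\le\|U\|^2+\|V\|^2$,

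$$\|\Delta w^{l+1}\|^2\le(1-\tau_l/2)\,32\epsilon^2\tau_l+16\epsilon^2\tau_l^2=32\epsilon^2\tau_l\le32\epsilon^2\tau_{l+1}.\qquad□$$

For an index $i$ and a choice of sign, define

$$G:=\max\{Z_k,\ \pm4A^k_i\},\qquad F^\pm_{k,i}:=\min\{\alpha,G\}.$$

If $A^k$ is not defined, we set $G:=Z_k$, which then exceeds $3\alpha$. The truncation at $\alpha$ makes the next estimate valid for all $\omega$, including interrupted runs.

**LEMMA 3.9.** *The function $F=F^\pm_{k,i}$ satisfies (7) with $\Lambda=C\epsilon^2\bar\tau$.*

*Proof.* If $F(\omega^{(j)})=\alpha$ for all $j$, the sum in (7) is zero. Otherwise $Z_k(\omega^{(j)})<\alpha$ for some $j$. Lemma 3.8, with this $\omega^{(j)}$ as reference, gives $Z_k(\omega)\le\alpha+Cc\le2\alpha$. So the lemma also applies with $\omega$ as reference.

The maximum defining $G(\omega)$ is attained by a function $\varphi$ of the form $\pm A^l_{i'}$ or $\pm4A^k_i$. For every $j$,

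$$\big(F(\omega)-F(\omega^{(j)})\big)_+\le\big(G(\omega)-G(\omega^{(j)})\big)_+\le|\varphi(\omega)-\varphi(\omega^{(j)})|.$$

Up to a factor $4$, the last quantities are the absolute values of the entries of one row of a matrix $\Delta A^l$. The sum of their squares is at most $16\|\Delta A^l\|^2$. □

#### 3.3.3. Shifting the errors.

Using (12), write $w^l-\mathbf 1=\lambda^l+r^l$, where $\lambda^0=w^0-\mathbf 1$, $r^0=0$, and

$$\lambda^{l+1}=(1-\tau_l)\lambda^l+\tau_l\omega^l/\gamma,\qquad r^{l+1}=(1-\tau_l)r^l+\tau_ly^l.$$

Fix $k\ge1$. The cyclic shift

$$T(\omega^0,\dots,\omega^k):=(\omega^1,\dots,\omega^k,\omega^0)$$

preserves the law of $\omega$, by (H). We mark with a tilde the run driven by $T\omega$. We shall show that $z^{l+1}$ is close to $\tilde z^l$, starting with the linear part. Set $p_0:=\exp(-\ell/(128c))$.

**LEMMA 3.10.** *If $\epsilon^2\ell\le n$, then $\mathbb P\big(\|\lambda^{l+1}-\tilde\lambda^l\|>\sqrt{c\tau_l}\big)\le p_0$ for $0\le l\le k$.*

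*Proof.* Let $\bar\omega:=\mathbb E\omega^0$. Then $\mathbb E\tilde\lambda^l=\mathbb E\lambda^l=\bar\omega/\gamma+\pi_l(\lambda^0-\bar\omega/\gamma)$. By (4) and (11),

$$\|\mathbb E(\lambda^{l+1}-\tilde\lambda^l)\|\le\tfrac43\tau_l\pi_lB\le\tfrac43c\sqrt{\tau_l}.$$

Let $P^l,\tilde P^l\in\mathbb R^{k+1}$ be the vectors of coefficients of $\omega^0,\dots,\omega^k$ in $\gamma\lambda^l$ and $\gamma\tilde\lambda^l$. Their entries lie in $[0,\tau_l]$ and sum to at most $1$, so $\|\tilde P^l\|^2\le\tau_l$. Set $D^l:=P^{l+1}-\tilde P^l$, and let $e_0,\dots,e_k$ be the canonical basis. Then $D^0=\tau_0e_0$ and

$$D^l=(1-\tau_l)D^{l-1}+(\tau_l-\tau_{l-1})(e_l-\tilde P^{l-1}).$$

The vector $e_l$ is orthogonal to $D^{l-1}$ and to $\tilde P^{l-1}$. By (11) and convexity of the square,

$$\|D^l\|^2\le\big((1-\tau_l)\|D^{l-1}\|+\tau_l\beta\sqrt{\tau_l}\big)^2+\beta^2\tau_l^2\le(1-\tau_l)\|D^{l-1}\|^2+2\beta^2\tau_l^2.$$

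As $\tau_0=\beta^2$, induction gives $\|D^l\|^2\le2\beta^2\tau_l$.

Consider $F:=\|\sum_jD^l_j(\omega^j-\bar\omega)\|$. By independence, $\mathbb EF\le\epsilon\sqrt n\|D^l\|\le c\sqrt{\tau_l}$. Write $F(\omega)$ as the scalar product of this sum with a unit vector $f$. Changing $\omega^j_i$ then decreases $F$ by at most $2\epsilon|D^l_j||f_i|$. So the sum in (7) is at most $4\epsilon^2\|D^l\|^2\le8c^2\tau_l/\ell$.

By Lemma 3.1(ii), $F\le(c+\sqrt c/2)\sqrt{\tau_l}$ with probability at least $1-p_0$. In that event,

$$\|\lambda^{l+1}-\tilde\lambda^l\|\le\tfrac43(2c+\sqrt c/2)\sqrt{\tau_l}\le\sqrt{c\tau_l}.\qquad□$$

Let $E_k$ be the event

$$Z_{k-1}(T\omega)<\alpha/4\qquad\text{and}\qquad\|\lambda^{l+1}-\tilde\lambda^l\|\le\sqrt{c\tau_l}\quad(0\le l\le k).$$

**LEMMA 3.11.** *Set $\Phi:=(\sqrt{\tau_k}/\theta_k)\ln x^k$. On $E_k$ we have $Z_k(\omega)\le\alpha/2$ and*

$$\big\|A^k(\omega)-\big(\Phi(T\omega)-\Phi(\omega)\big)\big\|_\infty\le C\sqrt c.\tag{14}$$

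*Proof.* We prove by induction on $l=0,\dots,k$ that

$$\|A^l\|_\infty\le\alpha/2,\qquad\|r^{l+1}-\tilde r^l\|\le\sqrt{c\tau_l}.\tag{15}$$

When (15) holds up to $l$, the points $\tilde z^l$ and $z^{l+1}$ are in $\mathcal N$. Taking $\tilde z^l$ as reference, we have $\sigma=\kappa\tau_l/\gamma$. Since $\kappa\Gamma\le\rho$, this pair satisfies

$$d\le2\sqrt{c\tau_l}+\tfrac43\rho\tau_l\le3\sqrt{c\tau_l}.\tag{16}$$

For $l=0$, (9) gives $\|A^0\|\le Cc$, and Lemma 3.5 gives $\|r^1\|=\tau_0\|y^0\|\le Cc\,\tau_0$. So (15) holds.

Let $l\ge1$. The directions at $\tilde z^{l-1}$ and $z^l$ are computed with the same error $\omega^l$. Moreover $M=1+\|\tilde a^{l-1}\|_\infty\le\alpha/\sqrt{\tau_{l-1}}$. Lemma 3.6 and (16), for the index $l-1$, give

$$\|a^l-\tilde a^{l-1}\|\le C\alpha\sqrt c\le1,\qquad\theta_l\|q^l-\tilde q^{l-1}\|\le C\alpha^2\sqrt{c\tau_l}.$$

The first inequality implies $\|A^l\|_\infty\le\sqrt{1+\beta}\,\alpha/4+c\le\alpha/2$.

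By Lemma 3.5, $\tilde y^0,\dots,\tilde y^{l-1}$ have norm at most $C\sqrt{n\tau_l}$. So does $\tilde r^{l-1}$, which is a convex combination of these vectors and zero. Using $\beta\sqrt n=c$, we get

$$\|y^l-\tilde y^{l-1}\|\le\frac{\theta_l}\gamma\|q^l-\tilde q^{l-1}\|+\beta\|\tilde y^{l-1}\|\le C(\alpha^2+\sqrt c)\sqrt{c\tau_l}.$$

Now

$$r^{l+1}-\tilde r^l=(1-\tau_l)(r^l-\tilde r^{l-1})+\tau_l(y^l-\tilde y^{l-1})+(\tau_l-\tau_{l-1})(\tilde y^{l-1}-\tilde r^{l-1}).$$

The last term has norm at most $Cc\,\tau_l\sqrt{\tau_l}$. Therefore

$$\|r^{l+1}-\tilde r^l\|\le\big(1-\tau_l+C(\alpha^2+\sqrt c)\tau_l\big)\sqrt{c\tau_l}\le\sqrt{c\tau_l},$$

and (15) is proved.

Finally, Lemma 3.6 and (16) with $l=k$ give

$$x^k(\mathbf 1+\theta_ka^k)=x^{k+1}=\tilde x^k(\mathbf 1+\xi),\qquad\|\xi\|\le C\sqrt{c\tau_k}.$$

Since $\|\theta_ka^k\|_\infty\le\sqrt{\tau_k}\le c$, taking logarithms yields

$$\|\theta_ka^k-(\ln\tilde x^k-\ln x^k)\|_\infty\le C(\tau_k+\sqrt{c\tau_k}).$$

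We obtain (14) on multiplying by $\sqrt{\tau_k}/\theta_k\le1/\sqrt{\tau_k}$. □

#### 3.3.4. Proof of Theorem 2.1.

By Lemmas 3.3 and 3.4, (9) holds in all three cases.

**Number of iterations.** We classify the indices $k\ge1$ by the term that attains the minimum defining $\tau_k$.

- The sequence $\tau_k$ is nondecreasing and $\bar\tau/\tau_0\le n$. So $\tau_k=(1+\beta)\tau_{k-1}$ occurs at most $2\ln n/\beta$ times.
- If $\tau_k=c^2/(B^2\pi_k)$, then $\pi_{k+1}=\pi_k-c^2/B^2$. This occurs at most $B^2/c^2$ times.
- If $\tau_k=\bar\tau$, then $\mu_{k+1}\le(1-\kappa\bar\tau)\mu_k$. This occurs at most $1+L/(\kappa\bar\tau)$ times before termination.

Hence

$$K\le Cc^{-2}\big(B^2+\sqrt n\ln n+\rho(\rho+\Gamma)L\big).\tag{17}$$

Since $1\le\rho\le\sqrt n$, this gives the three stated bounds. It also gives $K\le Cc^{-2}n^{3/2}L$, so that $3nK^2/\delta\le Cc^{-4}e^{4\ell}$. As $\ell\ge1$, a small absolute value of $c$ ensures

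$$3nK^2p_0\le\delta\le1/2.\tag{18}$$

**Size of the directions.** We claim that

$$\mathbb P(Z_k\ge\alpha/4)\le2nkp_0,\qquad0\le k<K.\tag{19}$$

If $\rho=\sqrt n$, then (9) and (11) give $\|A^k\|\le Cc<\alpha/4$ for all $k$, and the claim follows. We may thus assume $\epsilon^2\ell\le\rho^2\le n$. Since $\|A^0\|\le Cc$, the claim holds for $k=0$.

Assume it for $k-1$. By Lemma 3.10, $E_k$ fails with probability at most $2n(k-1)p_0+(k+1)p_0\le3nKp_0$. Consider the event

$$E^*:=\{\omega;\ T^j\omega\in E_k\text{ for }j=0,\dots,k\}.$$

It is invariant under $T$, and has probability at least $1/2$ by (18). Conditionally on $E^*$, the law of $\omega$ is still invariant under $T$. Sum the vectors in (14) over $\omega,T\omega,\dots,T^k\omega$. Since $T^{k+1}$ is the identity, the terms in $\Phi$ cancel. Taking expectations, we obtain

$$\big|\mathbb E(A^k_i\mid E^*)\big|\le C\sqrt c\le\alpha/16,\qquad i=1,\dots,n.$$

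Fix $i$ and a sign, and let $F:=F^\pm_{k,i}$. On $E^*$ we have $Z_k\le\alpha/2$. So the variable $\alpha/2\pm A^k_i$ is nonnegative there, with conditional mean at most $9\alpha/16$. Markov's inequality gives $\mathbb P(\pm A_i^k\ge\alpha/8\mid E^*)\le9/10$. Consequently

$$\mathbb P(F\le\alpha/2)\ge1/20.$$

By Lemma 3.9, $F$ satisfies (7) with $\Lambda=Cc^2/\ell$. The variance bound in Lemma 3.1(ii) gives $\mathbb EF\le\alpha/2+\sqrt{20\Lambda}<3\alpha/4$. The tail bound then gives

$$\mathbb P(F=\alpha)\le\exp\big(-\alpha^2/(64\Lambda)\big)\le p_0.$$

If $Z_{k-1}<\alpha/4\le Z_k$, one of the $2n$ functions $F^\pm_{k,i}$ equals $\alpha$. This proves (19).

**The arbitrary part of the errors.** By (18) and (19), $Z_{K-1}<\alpha/4$ with probability at least $1-\delta$. On this event, take the run with errors $\omega^k$ as reference, and compare it with the run with errors $\omega^k+\chi^k$.

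Suppose that at iteration $k$ the latter is in $\mathcal N$ and $\|\Delta w^k\|\le4c$, as is the case for $k=0$. Lemma 3.7 gives $\|\Delta A^k\|\le Cc\le\alpha$ and

$$\|\Delta w^{k+1}\|\le(1-\tau_k/2)4c+2\tau_kc=4c.$$

By Lemma 3.5, the next point is in $\mathcal N$. The theorem follows by induction. □

### 3.4. Worst case perturbations.

In $(P_n)$ we have $\|p\|^2=4$ and $p^T\mathbf 1=0$. The linear constraints mean that $x=\mathbf 1+tp$ and $p^Ts=0$, and positivity of $x$ means $|t|<1$. The directions satisfy $u=\dot t\,p$ for a scalar $\dot t$, and $p^Tv=0$. Taking the scalar product of the first equation of (2) with $p/(\mu x)$, we find

$$\dot t\,\sum_i\frac{p_i^2w_i}{x_i^2}=\sum_i\frac{p_i(\gamma+\eta_i)}{x_i}.\tag{20}$$

We choose errors that always push $t$ towards zero:

$$\eta=-\epsilon\operatorname{sign}(p)\ \text{ if }t\ge0,\qquad\eta=\epsilon\operatorname{sign}(p)\ \text{ if }t<0.\tag{21}$$

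**LEMMA 3.12.** *Let $z\in\mathcal N^0_\nu$ and $\gamma\in[0,1]$, and let $\eta$ be given by (21) with $\epsilon>0$. Then $\dot t<0$ if $t\ge0$, $\dot t>0$ if $t<0$, and*

$$|\dot t|\ge\tfrac12\nu\epsilon\sqrt m\,(1-|t|)^2.$$

*Proof.* By symmetry we may assume $t\ge0$. Pairing opposite components of $p$, we get $\sum_ip_i/x_i\le0$ and $\sum_i|p_i|/x_i\ge2\sqrt m$. So the right-hand side of (20) is at most $-2\epsilon\sqrt m$. The sum on the left is positive and at most $4/(\nu(1-t)^2)$. □

#### 3.4.1. Proof of Theorem 2.2.

**i.** Set $W:=\nu^7\epsilon\sqrt m/32$, so that $W\ge8/\nu$. We first show by induction that all iterates satisfy $1-|t|\ge\nu^3/4$.

If the current point does, Lemma 3.12 gives $|\dot t|\ge W$. Both $t$ and $t^\sharp$ lie in $(-1,1)$, so $\theta\le2/W\le1/2$ and $\mu^\sharp\ge\mu/2$. The positive numbers $x_i^\sharp/x_i$ and $s_i^\sharp/s_i$ have product $\mu^\sharp w_i^\sharp/(\mu w_i)\ge\nu^2/2$. By (5), their sum is $2-\theta+\theta(\gamma+\eta_i)/w_i\le2/\nu$. Hence $x_i^\sharp\ge\nu^3x_i/4$.

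If $t\ge0$, then $1-t^\sharp\ge1-t$ by Lemma 3.12, and $1+t^\sharp=x_1^\sharp\ge\nu^3/4$. The case $t<0$ is symmetric. This completes the induction.

At every step we therefore have $\theta\le1/2$ and $|a_1|=|\dot t|/(1+t)\ge W/2\ge4/\nu$. By (5), $|a_1+b_1|\le2/\nu$. Hence $q_1\le-\nu a_1^2/2\le-\nu W^2/8$, and (6) gives

$$w_1^\sharp-w_1\le3\theta-\frac{\nu W^2}8\theta^2.$$

Suppose that $K$ steps reach $\mu\le\mu_\infty$, and let $\Theta$ be the sum of their lengths. Since $1-\theta\ge4^{-\theta}$ on $[0,1/2]$, we have $\Theta\ge L/2\ge1/2$. Sum the last display over all steps. As $w_1$ starts at $1$ and remains positive, the Cauchy–Schwarz inequality gives

$$\frac{\nu W^2}8\,\frac{\Theta^2}K\le1+3\Theta\le5\Theta.$$

Thus $K\ge\nu W^2L/80\ge10^{-5}\nu^{15}\epsilon^2mL$.

**ii.** Here $g=0$ and $h-Qx=Qu=0$, so (9) holds with $\Gamma=1$. Also (4) holds with $B=1$. Section 3.3 applies, and (17) gives the bound. □

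#### 3.4.2. Proof of Proposition 2.3.

In this proof, $\approx$ denotes equality up to positive factors bounded above and below in terms of $\nu$ only. We use (21) with $\epsilon=1/4$ in the corrector steps, and $\eta=n^{-5/4}\operatorname{sign}(p)$ in the predictor steps. The iterates of **LPC** stay in $\mathcal N^0_\nu$ by Lemma 3.10 of [3].

Suppose that an iteration starts with $|t|\le1/2$. In the corrector step, (20) and Lemma 3.12 give $|\dot t|\approx\sqrt n$. For large $n$ we get $q_1<0$, $\|q\|_\infty\approx n$ and $\theta^c\approx1/n$. So $t$ moves towards zero, and possibly beyond it, by an amount $\approx n^{-1/2}$. By (6), $w_1$ increases by at most $2\theta^c$.

In the predictor step, (20) gives $\dot t\approx n^{-3/4}$. For large $n$, the inequality $|t|\le1/2$ therefore holds again at the end of the iteration, and hence throughout the run. Moreover $a_1\approx n^{-3/4}$, and $-b_1=1+a_1-\eta_1/w_1\approx1$. Thus $-q_1\approx n^{-3/4}$, and

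$$w_1^\sharp-w_1=\frac\theta{1-\theta}\big(n^{-5/4}+\theta q_1\big).$$

If $\theta\ge1-\bar r$ and $n$ is large, this is at most $-c'n^{-3/4}$, where $c'>0$ depends only on $\nu$ and $\bar r$. Over the whole iteration, $w_1$ then decreases by at least $c'n^{-3/4}/2$. Since $w_1\ge\nu$, this cannot happen at every iteration from some index on. So $\mu_{k+1}/\mu_k>\bar r$ infinitely often. □

## 4. Concluding remarks.

Our results concern errors whose size relative to $\mu$ is imposed on the algorithm. The lower bound applies to steps of the form (2)–(3). It does not apply to methods that refine the computed direction or use other right-hand sides.

Theorem 2.1 is consistent with the robustness observed in the experiments of [3], but does not cover them literally. There the random vector is rescaled by the norm of the current right-hand side, and the steplengths come from a line search. Our proof uses prescribed steplengths, and we have not tried to make the constant $c$ practical. We do not know whether a bound like that of Theorem 2.1 holds when the longest admissible step is taken.
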